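# Log-Concavity and Optimal Cure Timing for Time-Varying SIS Processes on the Complete Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field SIS model with a constant infection rate, all periodic cure schedules with the same mean give the same long-run prevalence. We ask how a finite population ranks them. For the stochastic process on the complete graph, with any population size $n\ge2$ and deterministic (open-loop) rates, we prove that the survival probability is a log-concave functional of the cure schedule. It follows that, for a given period and cure effort, the extinction rate is smallest exactly when cure is proportional to the infection rate, and largest exactly when cure comes in one pulse per period. For eradication by a deadline, a fixed extra effort is best spent in a single pulse. With constant positive baseline rates and a fully infected start, that pulse belongs at the midpoint of the horizon. When the averaged rates are supercritical, every periodic departure from proportionality shortens the mean extinction time by a factor exponential in $n$.

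## I. Introduction

The comparison of stochastic and deterministic susceptible–infected–susceptible (SIS) models goes back at least to Weiss and Dishon [15], and the limit theorems of Kurtz [7, Chapter 11] connect the two over bounded horizons. Lu, Squillante and Wu [13], [14] extended this connection to time-varying infection and cure rates and to their control. One of their problems fixes the infection rate, charges linearly for the cure rate, and selects the best constant cure rate for the limiting dynamical system. That problem has many ties, because a periodic schedule earns the same long-run profit as the constant schedule with the same mean. A finite population eventually loses the infection, and it need not be indifferent. Which timing of a given cure effort is best for it, and which is worst?

Earlier work on time-varying extinction is mostly perturbative. Assaf, Kamenev and Meerson [2] used the eikonal approximation to find exponential reductions of the extinction time under weak, fast or slow sinusoidal modulation, and Bacaër [3] did so for the SIS process. Khasin, Dykman and Meerson [10] found pulsed vaccination to be optimal in the same approximation, to first order in the amount of vaccine. Simulations of Billings et al. [4] favor large and infrequent treatments. The closest exact result we know is the recent paper [16], which studies the same chain under two-season variation. It finds that variation of small amplitude raises the long-time decay rate, although for $2\le n\le4$ it can also raise the mean extinction time. General theory points the other way. If only a killing rate varies, survival is log-*convex* in the schedule by Hölder's inequality, and time variation favors persistence; compare [8].

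We determine the best and the worst timing for every $n\ge2$, with no restriction on amplitude, frequency or waveform. The main result is that the survival probability is log-*concave* in the cure schedule. From it we derive sharp two-sided bounds on the extinction rate, a stochastic comparison of extinction times, and the optimality of a single pulse. It also lets us pass rigorously from small sinusoidal modulations to arbitrary periodic ones. The proof uses the two-point function of Korevaar [11] and a coupling of diffusions in the spirit of Borell [5]. The new point is a coordinate in which cure acts by translation while infection acts by a diffusion with convex coefficients.

§II gives the model and the results for a fixed population size, §III compares them with the mean-field limit, and §IV contains two examples. The theorems are proved in the Appendix.

## II. The Stochastic SIS Process

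### A. Mathematical Model

Fix $n\ge2$ and let $Y(t)$ be the number of infected individuals. As in [13], it jumps from $j$ to $j+1$ at rate $\lambda(t)j(n-j)/n$ and from $j$ to $j-1$ at rate $\mu(t)j$. Both rates are deterministic, and $\lambda$ is continuous and positive.

We also allow *pulses*. A pulse of size $m$ cures each infected individual independently with probability $1-e^{-m}$. It is the limit of a short burst of cure with integral $m$. A *schedule* $\mu$ is a nonnegative measure made of a locally bounded measurable density $\mu(t)$ and locally finitely many pulses $\mu\{t\}$. Put
$$\Lambda(t)=\int_0^t\lambda(v)\,dv,\qquad M(t)=\mu[0,t].$$
The effort $M(t)$ is proportional to the linear action cost of [13].

Let $\tau$ be the extinction time, and write
$$S_j(T;\mu)=\mathbb P(\tau>T\mid Y(0-)=j),\qquad 1\le j\le n.$$
Let $\Pi_T(\mu)$ be the matrix of transition probabilities from time $0-$ to time $T$ on the states $1,\dots,n$. Its generator is $\lambda(t)A+\mu(t)B$, where
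$$A_{j,j+1}=-A_{jj}=j(n-j)/n,\qquad B_{j,j-1}=-B_{jj}=j,$$
and all other entries vanish. A pulse of size $m$ acts by $e^{mB}$. The spectral radius is denoted by $\rho$.

We use three elementary properties.

**(P1) Time change.** The map $t\mapsto\Lambda(t)$ reduces the model to $\lambda\equiv1$. It acts linearly on schedules and preserves their mass.

**(P2) Monotonicity.** $S_j(T;\mu)$ is nondecreasing in $j$ and nonincreasing in $T$ and $\mu$. This follows from the graphical construction [12, Part I], in which every ordered pair of individuals carries infection arrows at rate $\lambda/n$ and every individual carries cure marks with intensity $\mu$.

**(P3) Continuity.** $\Pi_T(\mu)$ is continuous under bounded convergence of $M$ at almost every point of $[0,T]$ and at $T$, hence under weak convergence of schedules on $[0,T]$. Indeed, $V=\Pi_te^{-M(t)B}$ solves $\dot V=\lambda Ve^{MB}Ae^{-MB}$ with $V(0)=I$.

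### B. Log-Concavity

The main result is the following.

**Theorem II.1.** *For every $T>0$ and $1\le j\le n$, the functional $\mu\mapsto\log S_j(T;\mu)$ is concave. It is strictly concave on every segment whose endpoints differ on $(0,T]$. The functional $\mu\mapsto\log\mathbb E[Y(T)\mid Y(0-)=j]$ is also concave.*

Thus averaging two equally effective cure schedules can only help the infection survive.

### C. Optimal Control and Analysis

*1) Periodic schedules.* If $\lambda$ and $\mu$ have period $T$, the survival probability decays at the *extinction rate* $-T^{-1}\log\rho(\Pi_T(\mu))$, with $\mu$ restricted to $[0,T)$. The next theorem identifies both extremes of this rate.

**Theorem II.2.** *The functional $\mu\mapsto\log\rho(\Pi_T(\mu))$ is concave on nonzero schedules on $[0,T]$. With $\Lambda=\Lambda(T)$ and $M=M(T)>0$,*
$$\rho\big(e^{\Lambda A}e^{MB}\big)\ \le\ \rho\big(\Pi_T(\mu)\big)\ \le\ \rho\big(e^{\Lambda A+MB}\big).\tag{1}$$
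*Equality holds on the right if and only if $\mu(dt)=(M/\Lambda)\lambda(t)\,dt$. It holds on the left if and only if $\mu$ is a single pulse, the times $0$ and $T$ being identified.*

For constant $\lambda$, the constant cure rate is therefore the unique worst periodic schedule with a given mean. The order in (1) is the reverse of the Golden–Thompson-type inequality $\rho(e^{A+B})\le\rho(e^Ae^B)$ for symmetric matrices.

*2) General schedules.* The comparison with constant rates extends beyond periodic schedules and beyond decay rates. Let $\bar\tau$ and $\bar\theta$ be the extinction time and extinction rate under constant rates $\bar\lambda,\bar\mu>0$, starting from $n$ infected individuals.

**Theorem II.3.** *Let $1\le j\le n$.*

1. *If $\Lambda(t)/t\to\bar\lambda$ and $M(t)/t\to\bar\mu$, then $\liminf_{t\to\infty}-t^{-1}\log S_j(t;\mu)\ge\bar\theta$.*
2. *If $\lambda\equiv\bar\lambda$ and, for some $L>0$, $\mu[t,t+L]\ge L\bar\mu$ for all $t\ge0$, then*
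$$S_j(t+L;\mu)\le\mathbb P(\bar\tau>t)\qquad\text{for all }t\ge0.\tag{2}$$
3. *If $\lambda$ and $\mu$ have period $T$ and means $\bar\lambda$ and $\bar\mu$, then (2) holds with $L=2T$.*

Some delay in (2) is needed, since a schedule may begin without cure. For constant $\lambda$ and a fully infected start, part 2 shows that an increase in mean extinction time of the kind found in [16] never exceeds one period.

*3) Eradication by a deadline.* Suppose a baseline schedule $\hat\mu$ is given. We may add a schedule $\nu$ on $[0,T]$ of total mass $m>0$, and we wish to minimize $S_j(T;\hat\mu+\nu)$.

**Theorem II.4.**

1. *For every $\lambda$, $\hat\mu$ and $j$, a minimizer exists, and every minimizer is a single pulse $m\delta_t$.*
2. *If $\lambda$ and $\hat\mu$ are positive constant rates and $j=n$, the unique minimizer is $m\delta_{T/2}$.*
3. *If $\nu$ is required to have a density with values in $[0,\bar\nu]$, where $\bar\nu T\ge m$, then a minimizer exists, and every minimizer takes only the values $0$ and $\bar\nu$ almost everywhere.*

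The optimal time in part 2 does not depend on the population size, the rates or the budget. We do not determine the number of switches in part 3.

## III. Mean-Field Limit

### A. The Dynamical System

For piecewise continuous rates, $Y/n$ converges in probability, uniformly on bounded intervals, to the solution of
$$\dot y=\lambda(t)y(1-y)-\mu(t)y,\tag{3}$$
provided the initial values converge. This is [14, Theorem 2.1], applied on each interval of continuity. In (3), a pulse of size $m$ multiplies $y$ by $e^{-m}$.

For constant $\lambda$ and initial value $y_0>0$, integration gives
$$\exp\Big(\lambda\int_0^ty\Big)=1+\lambda y_0\int_0^te^{\lambda v-M(v)}\,dv.$$
If $\mu$ is periodic with mean $\bar\mu$, then $M(v)=\bar\mu v+O(1)$. The long-run average of the non-infected fraction $1-y$ is then $\min\{1,\bar\mu/\lambda\}$. So with linear profit and linear action cost, the long-run average objective of the dynamical system depends on the schedule only through its mean.

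### B. Large Populations

One might expect the preference of the finite population to fade as $n$ grows. For the extinction time, the opposite happens. Recall that for constant rates with $\xi=\bar\mu/\bar\lambda\in(0,1)$,
$$\lim_{n\to\infty}n^{-1}\log\mathbb E\bar\tau=I(\xi):=\xi-1-\log\xi;$$
see [1] and [6, §4.2.6].

**Theorem III.1.** *Let $\lambda$ and $\mu$ have a common period, not depend on $n$, and have means with $\xi=\bar\mu/\bar\lambda\in(0,1)$. Unless $\mu(dt)=\xi\lambda(t)\,dt$, we have, for any initial states,*
$$\limsup_{n\to\infty}n^{-1}\log\mathbb E\tau<I(\xi).$$

The exponential reduction computed in special regimes in [3] thus occurs for every periodic modulation that is not merely a change of clock.

## IV. Examples

*Two individuals.* Take $n=2$, $\lambda\equiv2$, $\bar\mu=1$ and period $T$, and put $u=e^{-T}$. The matrix $e^{2TA}e^{TB}$ has trace $2u(1-u+u^2)$ and determinant $u^4$. By (1), the extinction rate $\theta$ of any such schedule satisfies the sharp bounds
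$$2-\sqrt2\ \le\ \theta\ \le\ 1-\frac1T\log\Big(1-u+u^2+(1-u)\sqrt{1+u^2}\Big).$$
The lower bound is about $0.586$. The upper bound is about $0.635$ for $T=1$ and $0.831$ for $T=4$.

*Other contact graphs.* Theorem II.1 does not extend to all graphs. Take a triangle together with an isolated vertex, all infected. Apply a pulse $m$ at time $0$, a pulse $m'$ at time $T$, and no other cure. As $\lambda\to\infty$ and then $m'\to\infty$, the survival probability multiplied by $e^{m'}$ tends to
$$f(m)=e^{-m}+3\big(1-(1-e^{-m})^3\big).$$
Since $f(0)f''(0)-f'(0)^2=3>0$, this limit is not log-concave. Log-concavity therefore fails for some finite $\lambda$ and $m'$.

## Appendix: Proofs

### A. A Transform of the Distribution

For a nonzero nonnegative row vector $\pi=(\pi_1,\dots,\pi_n)$ and $s\ge0$, define
$$\Phi_\pi(s)=-\log\sum_j\pi_j\big(1-(1-e^{-s})^j\big).$$
The sum is the mass that survives a pulse of size $s$. Hence
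$$\Phi_{\pi e^{mB}}(s)=\Phi_\pi(s+m).\tag{4}$$

We can write $\Phi_\pi(s)=s-\log G_\pi(e^{-s})$, where $G_\pi(u)=\sum_j\pi_j\sum_{i=0}^{j-1}(1-u)^i$. This polynomial is positive and nonincreasing on $[0,1]$. From the two expressions, $0\le\Phi_\pi'\le1$, with $\Phi_\pi'(s)>0$ for $s>0$, and
$$\Phi_\pi-s=O(1),\qquad 1-\Phi_\pi'=O(e^{-s}),\qquad\Phi_\pi''=O(e^{-s}).\tag{5}$$
These bounds are uniform over compact sets of nonzero $\pi$. In particular they are uniform along $\pi\Pi_t(\mu)$, $0\le t\le T$.

Let $F(t,u)=\sum_j(\pi\Pi_t)_j(1-(1-u)^j)$. The forward equation and the identity $j(n-j)=(n-1)j-j(j-1)$ give, between pulses,
$$F_t=\frac\lambda n\,u\big[(n-1)(1-u)F_u+(1-u)^2F_{uu}\big]-\mu uF_u.$$
Substituting $u=e^{-s}$, we find that $\phi(t,s)=\Phi_{\pi\Pi_t}(s)$ satisfies
$$\phi_t=\lambda\big[a\,\big(\phi_{ss}+\phi_s(1-\phi_s)\big)+b\,\phi_s\big]+\mu\,\phi_s\tag{6}$$
for almost every $t$, where
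$$a=g^2,\qquad g(s)=\frac2{\sqrt n}\sinh\frac s2,\qquad b(s)=\frac{n-1}n\,(e^{-s}-1).$$
On $[0,\infty)$, the functions $g$ and $a$ are nonnegative and convex, and $b$ is strictly convex. All three vanish at $0$, as does $a'$.

**Lemma A.1.** *$\Phi_{e_j}$ is convex for every unit vector $e_j$. If $\Phi_\pi$ is convex, then so is $\Phi_{\pi\Pi_T(\mu)}$.*

*Proof.* With $z=1-e^{-s}$, we have $\Phi_{e_j}'=j/\sum_{i=0}^{j-1}z^{-i}$, which is nondecreasing in $s$.

For the second claim, (P1) and (P3) reduce us to $\lambda\equiv1$ and schedules consisting of finitely many pulses. Pulses preserve convexity by (4), so it remains to treat $\mu=0$. Put $p=\phi_s$ and $w=\phi_{ss}$. Differentiating (6) twice gives
$$w_t=aw_{ss}+\big[2a'+a(1-2p)+b\big]w_s+\gamma w+a''p(1-p)+b''p,$$
where
$$\gamma=(a''-2a')+4a'(1-p)-2aw+2b'.$$
The last two terms of the equation are nonnegative. Since $a''-2a'\le2/n$, (5) shows that $\gamma\le C$ on $[0,T]\times[0,\infty)$ for some $C$.

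The function $v=e^{-(C+1)t}w$ is nonnegative at $t=0$ and tends to $0$ uniformly as $s\to\infty$. If it were negative somewhere, it would attain a negative minimum at a point with $t>0$, where $v_t\le0$. At that point the terms in $v_{ss}$ and $v_s$ have a nonnegative sum. This includes the case $s=0$, where their coefficients vanish. Hence $v_t\ge(\gamma-C-1)v>0$, a contradiction. ∎

### B. The Coupling

Let $\mu_0,\mu_1$ be schedules on $[0,T]$ and $\mu_*=(\mu_0+\mu_1)/2$. Let $\pi^0,\pi^1,\pi^*$ be nonzero nonnegative vectors with $\Phi_{\pi^*}$ convex. For $i\in\{0,1,*\}$, put $\phi^i(t,\cdot)=\Phi_{\pi^i\Pi_t(\mu_i)}$, with $\Pi_{0-}$ the identity. For $\mathbf s=(s_0,s_1)\in[0,\infty)^2$ and $s_*=(s_0+s_1)/2$, define
$$Z(t,\mathbf s)=2\phi^*(t,s_*)-\phi^0(t,s_0)-\phi^1(t,s_1),\qquad z_0=\sup_{\mathbf s}Z(0-,\mathbf s).$$
By (5), $Z$ is bounded.

**Lemma A.2.**

(a) *$Z\le z_0$ everywhere.*

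(b) *If $Z(T,\mathbf s)=z_0$, then $\mu_0=\mu_1$ on $(0,T)$ and $s_0+\mu_0\{T\}=s_1+\mu_1\{T\}$.*

(c) *If $\sup_{\mathbf s}Z(T,\mathbf s)=z_0$, then $\mu_0=\mu_1$ on $(0,T)$.*

*Proof.* **Step 1: an equation for $Z$.** Let $a_i,b_i,g_i,p_i,w_i$ be the values of $a,b,g,\phi^i_s,\phi^i_{ss}$ at $s_i$. For $i,k\in\{0,1\}$,
$$\partial_iZ=p_*-p_i,\qquad\partial_i\partial_kZ=\tfrac12w_*-\delta_{ik}w_i,$$
and $p_*(1-p_*)-p_i(1-p_i)=(1-p_*-p_i)\,\partial_iZ$. Combining the three equations (6) gives
$$Z_t=\lambda\sum_{i,k=0}^1g_ig_k\,\partial_i\partial_kZ+\sum_{i=0}^1(\lambda\beta_i+\mu_i)\,\partial_iZ-\lambda\Gamma,\tag{7}$$
where $\beta_i=a_i(1-p_*-p_i)+b_i$ and
$$\Gamma=2w_*\Big[\Big(\frac{g_0+g_1}2\Big)^2-g_*^2\Big]+p_*(1-p_*)(a_0+a_1-2a_*)+p_*(b_0+b_1-2b_*).$$
Lemma A.1 gives $w_*\ge0$. By the convexity of $g$, $a$ and $b$, each term of $\Gamma$ is nonnegative, and the last is positive whenever $s_0\ne s_1$.

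At a pulse time, (4) gives
$$Z(t,s_0,s_1)=Z\big(t-,\,s_0+\mu_0\{t\},\,s_1+\mu_1\{t\}\big).\tag{8}$$

**Step 2: two diffusions with the same noise.** We run time backward, evaluating all coefficients at $t=T-r$ and at the current position $U=(U_0,U_1)$. Start from $U(0-)=\mathbf s$. At a pulse time, $U_i$ jumps by $\mu_i\{t\}$. Between pulse times,
$$dU_i=\sqrt{2\lambda}\,g(U_i)\,dW+(\lambda\beta_i+\mu_i)\,dr,\qquad i=0,1,\tag{9}$$
with a single Brownian motion $W$.

Extend the coefficients to negative arguments by taking positive parts. They are locally Lipschitz in $U$, uniformly in $r$, so (9) has a unique solution up to explosion. When $U_i\le0$, its noise vanishes and its drift is $\mu_i\ge0$. Thus $U$ stays in $[0,\infty)^2$.

By (5), there is $s^\circ$ such that $s_i\ge s^\circ$ implies $p_i,p_*\ge3/4$, because $s_*\ge s_i/2$. In that case $\beta_i\le-a_i/2\le-s_i^2/(2n)$. Otherwise $\beta_i\le a(s^\circ)$. Since $\lambda$ lies between positive constants on $[0,T]$, there are $C,c>0$, independent of $\mathbf s$, such that
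$$\text{the drift of }\Sigma=U_0+U_1\text{ is at most }C-c\Sigma^2.\tag{10}$$
As $\Sigma\ge0$ and the pulses have finite total size, optional stopping shows that $\Sigma$ reaches a level $K$ with probability $O(1/K)$. So there is no explosion.

Between pulses, $Z$ is a smooth function of $\mathbf s$ and of three vectors that are Lipschitz in $t$, so Itô's formula applies. By (7) and (8), the process $Z((T-r)-,U(r))$ is continuous, starts at $Z(T,\mathbf s)$, and is a local martingale plus $\int_0^r\lambda\Gamma$. Since $Z$ is bounded and $\Gamma\ge0$, localization yields
$$Z(T,\mathbf s)+\mathbb E\int_0^r\lambda\Gamma=\mathbb E\,Z\big((T-r)-,U(r)\big),\qquad0\le r\le T.\tag{11}$$
Taking $r=T$ gives $Z(T,\mathbf s)\le z_0$. The same argument applies to every shorter horizon, which proves (a).

**Step 3: equality at a point.** Suppose $Z(T,\mathbf s)=z_0$. By (a) and (11), almost surely $\Gamma=0$ for almost every $r$, and $Z((T-r)-,U(r))=z_0$ for all $r$.

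The first fact and right-continuity give $U_0=U_1$ on $[0,T)$. Hence $s_0+\mu_0\{T\}=s_1+\mu_1\{T\}$, and the pulses in $(0,T)$ agree.

When the common value of $U_0$ and $U_1$ is positive, the second fact says that $U$ is an interior maximum point of $Z(t-,\cdot)$. Then $p_0=p_1=p_*$, and so $\beta_0=\beta_1$. When the common value is zero, $\beta_0=\beta_1=0$. Subtracting the two equations (9) now shows that the densities of $\mu_0$ and $\mu_1$ agree almost everywhere. This proves (b).

**Step 4: equality of suprema.** Take $\delta\in(0,T)$ so small that $[T-\delta,T)$ contains no pulse. By (10), the drift of $r^2\Sigma(r)$ on $(0,\delta]$ is at most
$$2r\Sigma+r^2(C-c\Sigma^2)\le Cr^2+1/c.$$
Localization and Fatou's lemma give $\mathbb E\Sigma(\delta)\le C\delta+1/(c\delta)$. So there is a compact set $K_\delta$, independent of $\mathbf s$, that contains $U(\delta)$ with probability at least $1/2$. By (a) and (11),
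$$z_0-Z(T,\mathbf s)\ \ge\ \tfrac12\Big(z_0-\max_{K_\delta}Z(T-\delta,\cdot)\Big).$$
Under the hypothesis of (c), $Z(T-\delta,\cdot)$ therefore attains $z_0$. Part (b) gives $\mu_0=\mu_1$ on $(0,T-\delta)$, and we let $\delta\downarrow0$. ∎

### C. Proof of Theorem II.1

Take $\pi^0=\pi^1=\pi^*=e_j$. Then $z_0=0$ by Lemma A.1. The inequality $Z(T,0,0)\le0$ reads
$$S_j(T;\mu_*)^2\ \ge\ S_j(T;\mu_0)\,S_j(T;\mu_1).$$
By Lemma A.2(b), equality forces $\mu_0=\mu_1$ on $(0,T]$.

Since $G_\pi(0)=\sum_kk\pi_k$, letting $s\to\infty$ in $Z(T,s,s)\le0$ gives the same midpoint inequality for $\mathbb EY(T)$. By (P3), midpoint concavity implies concavity, and likewise for strict concavity. ∎

### D. Proof of Theorem II.2

For $\mu\ne0$, all entries of $\Pi_T(\mu)$ are positive, since any state can be reached by infections alone or by cures alone. Let $\pi^i$ and $\rho_i$ be the left Perron vector and Perron root of $\Pi_T(\mu_i)$. The vector $\pi^*$ is a positive multiple of $\lim_ke_n\Pi_T(\mu_*)^k/\rho_*^k$, so $\Phi_{\pi^*}$ is convex by Lemma A.1. With these vectors,
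$$Z(T,\cdot)=Z(0-,\cdot)+\log(\rho_0\rho_1/\rho_*^2).$$
Parts (a) and (c) of Lemma A.2 give $\rho_*^2\ge\rho_0\rho_1$, strictly unless $\mu_0=\mu_1$ on $(0,T)$. Concavity follows by continuity.

To prove (1), assume $\lambda\equiv1$ by (P1). The spectral radius of a product is invariant under cyclic permutation. Hence $\rho(\Pi_T(\mu))$ depends only on the image of $\mu$ on the circle $\mathbb R/T\mathbb Z$, and it is invariant under rotations. Two distinct measures of mass $M$ on the circle differ on $(0,T)$. So $\log\rho$ is strictly concave on schedules of mass $M$ on the circle.

The averages of $N$ equally spaced rotations of $\mu$ converge weakly to the uniform schedule. With (P3), this gives the upper bound. If $\mu$ is not uniform, it differs from one of its rotations, and their average has a strictly larger spectral radius. The upper bound is then strict.

Every single pulse of size $M$ gives the value $\rho(e^{\Lambda A}e^{MB})$, and $\mu$ is a weak limit of convex combinations of such pulses. This gives the lower bound. If $\mu$ is not a single pulse, it is a proper convex combination of its restrictions to two complementary arcs, each rescaled to mass $M$. Strict concavity then makes the lower bound strict. ∎

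### E. Proof of Theorem II.3

We first show that smoothing a schedule prolongs survival, up to a delay.

**Lemma A.3.** *Let $\lambda$ be constant and let $\chi$ be a bounded probability density supported in $[0,L]$. Let $\mu_\chi$ have density $\mu_\chi(t)=\int\chi(v-t)\,\mu(dv)$. Then $S_j(t+L;\mu)\le S_n(t;\mu_\chi)$ for all $j$ and $t\ge0$.*

*Proof.* Let $\mu^r(D)=\mu(r+D)$. For $r\in[0,L]$, the Markov property and (P2) give
$$S_j(t+L;\mu)\le S_j(t+r;\mu)\le S_n(t;\mu^r).$$
By Theorem II.1, the resulting bound on $S_j(t+L;\mu)$ persists when $\mu^r$ is replaced by a finite convex combination of such shifts. Let the mixing weights converge weakly to $\chi(r)\,dr$. For each $v$, the function $r\mapsto\mu[r,r+v]$ is bounded and has finitely many discontinuities on $[0,L]$. The cumulative efforts therefore converge boundedly to that of $\mu_\chi$, and (P3) applies. ∎

Part 2 follows by taking $\chi$ uniform, since then $\mu_\chi\ge\bar\mu$.

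For part 3, use the time change $t\mapsto\Lambda(t)/\bar\lambda$. It moves each time by at most $T$ and preserves the period and the effort per period. Part 2 then applies with $L=T$.

For part 1, let $c_n=\min_k(e^A)_{kn}>0$. After the time change (P1), append one unit of time without cure. For $M(t)>0$, (1) gives
$$c_nS_j(t;\mu)\le(\Pi_te^A)_{nn}\le\rho(\Pi_te^A)\le\rho\big(e^{(\Lambda(t)+1)A+M(t)B}\big).$$
By continuity of eigenvalues, the logarithm of the right side, divided by $t$, tends to $-\bar\theta$. ∎

### F. Proof of Theorem II.4

*Part 1.* By (P3), some $t$ minimizes $S_j(T;\hat\mu+m\delta_t)$. Every admissible $\nu$ is a weak limit of convex combinations of pulses of size $m$, so by Theorem II.1 this pulse is optimal among all $\nu$.

If $\nu$ is not a single pulse, choose $t$ with $0<\nu[0,t]<m$. Then $\nu$ is a proper convex combination of its rescaled restrictions to $[0,t]$ and $(t,T]$. These differ on $(0,T]$, so one of them is strictly better than $\nu$.

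*Part 2.* Write $\sigma(t)=S_n(T;\hat\mu+m\delta_t)$ and $\zeta=1-e^{-m}$. In the graphical construction without the pulse, let $\mathcal I$ be the set infected at time $t$. Let $\mathcal J$ be the set of individuals from which an infection path starting at time $t$ reaches time $T$. These sets are independent and exchangeable. Reversing time and arrows shows that $\mathcal J$ has the law of the infected set at time $T-t$; this is the self-duality of the contact process [12].

The infection survives exactly when some member of $\mathcal I\cap\mathcal J$ escapes the pulse. With $N=|\mathcal I\cap\mathcal J|$,
$$\sigma(t)=1-\mathbb E\zeta^N=\sigma(T-t).$$

To differentiate in $t$, apply the generator to $\mathcal I$ and subtract the generator applied to $\mathcal J$. Cures lower $N$ at rate $\hat\mu N$ in both cases, and these terms cancel. Infections raise $N$ at the rates $\frac\lambda n|\mathcal I|(|\mathcal J|-N)$ and $\frac\lambda n|\mathcal J|(|\mathcal I|-N)$. Hence
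$$\sigma'(t)=-\frac\lambda n(1-\zeta)\,\mathbb E\big[(|\mathcal I|-|\mathcal J|)N\zeta^N\big]=-\frac\lambda n(1-\zeta)\sum_{i>k\ge1}(i-k)\,h_{ik}D_{ik}.$$
Here $h_{ik}=h_{ki}>0$ is the mean of $N\zeta^N$ for independent uniform subsets of sizes $i$ and $k$. Writing $P_t$ for the baseline transition matrix,
$$D_{ik}=P_t(n,i)P_{T-t}(n,k)-P_t(n,k)P_{T-t}(n,i).$$

For $0<t<T/2$, the identity $P_{T-t}=P_{T-2t}P_t$ gives
$$D_{ik}=\sum_{l=1}^{n-1}P_{T-2t}(n,l)\big[P_t(n,i)P_t(l,k)-P_t(n,k)P_t(l,i)\big].$$
By the Karlin–McGregor formula [9], the bracket is the probability that two independent copies of the birth–death chain move from $(n,l)$ to $(i,k)$ in time $t$ without meeting. It is nonnegative, and it is positive for $i=n$ and $k=l=1$. So $\sigma'<0$ on $(0,T/2)$. Symmetry and part 1 complete the proof.

*Part 3.* The admissible set is weakly compact, so a minimizer exists by (P3). Suppose $\{t:\epsilon<\nu(t)<\bar\nu-\epsilon\}$ has positive measure for some $\epsilon>0$. Split it into two sets of equal measure, and let $h$ equal $\epsilon$ on one, $-\epsilon$ on the other, and $0$ elsewhere. Both $\nu+h$ and $\nu-h$ are admissible. By strict concavity, one of them is strictly better than $\nu$. ∎

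### G. Proof of Theorem III.1

**Step 1: reduction to a small sinusoid.** The time change (P1) alters $\mathbb E\tau$ by a factor bounded independently of $n$. So let $\lambda\equiv1$, and let $\mu$ be a nonuniform schedule with period $T$ and mean $\xi$. It has a nonzero Fourier coefficient at some frequency $\omega>0$ in $(2\pi/T)\mathbb Z$.

Apply Lemma A.3 with $\chi(r)=(1+\eta\cos\omega r)/T$ on $[0,T)$, where $0<\eta\le1$. Up to a shift of time, $\mu_\chi$ is
$$\mu_\epsilon(t)=\xi(1+\epsilon\cos\omega t),$$
and every sufficiently small $\epsilon>0$ arises in this way. By the lemma, $\mathbb E\tau$ exceeds the mean extinction time from $n$ under $\mu_\chi$ by at most $T$.

Put $\kappa=1-\xi$ and $R=(2/\kappa)\log(1/\epsilon)$. Let $q_n$ be the probability that the chain with rates $(1,\mu_\epsilon)$, started from $n$ at time $-2R$, is extinct at time $R+1$. Repeating this trial on disjoint translates of the interval by multiples of the period, and using (P2), gives $\mathbb E\tau\le C_\epsilon/q_n$. It suffices to show that $\liminf n^{-1}\log q_n>-I(\xi)$ for small $\epsilon$.

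**Step 2: a change of rates.** This step makes rigorous, as an upper bound, the first-order calculation of [2], [3]. On $[-R,R]$, set
$$y(t)=\frac\kappa{1+e^{\kappa t}},\qquad x=1-y,\qquad\tilde\lambda=\xi/x,\qquad\tilde\mu=x.$$
Then $\dot y=\xi y-xy$, so $y$ solves (3) with rates $(\tilde\lambda,\tilde\mu)$. Moreover, $y(-R)=\kappa/(1+\epsilon^2)$ and $y(R)<\epsilon^2$.

On $[-2R,-R]$, take constant rates $(\tilde\lambda,\tilde\mu)=(1,\xi')$. The solution of (3) that starts at $1$ ends at
$$\frac{1-\xi'}{1-\xi'e^{-(1-\xi')R}}.$$
This exceeds $\kappa$ for $\xi'=\xi$ and equals $\kappa-\epsilon+O(\epsilon^2)$ for $\xi'=\xi+\epsilon$. For small $\epsilon$, some $\xi'\in(\xi,\xi+\epsilon)$ therefore makes it equal $y(-R)$. Use this value, and extend $y$ and $x$ accordingly.

Let $\tilde{\mathbb P}$ and $\mathbb P$ be the laws on $[-2R,R]$ of the chains started from $n$ with rates $(\tilde\lambda,\tilde\mu)$ and $(1,\mu_\epsilon)$. Write $\ell(v,v')=v\log(v/v')-v+v'$. The relative entropy of $\tilde{\mathbb P}$ with respect to $\mathbb P$ is
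$$H_n=\tilde{\mathbb E}\int_{-2R}^R\Big[\frac{Y(n-Y)}n\,\ell(\tilde\lambda,1)+Y\,\ell(\tilde\mu,\mu_\epsilon)\Big]dt.$$
By the mean-field limit and bounded convergence,
$$H_n/n\to H=\int_{-2R}^R\big[xy\,\ell(\tilde\lambda,1)+y\,\ell(\tilde\mu,\mu_\epsilon)\big]dt.$$

The integrand is $O(\epsilon^2)$ on $[-2R,-R]$. On $[-R,R]$ it equals
$$-\dot y\,\big[\log(x/\xi)-\epsilon\cos\omega t\big]+O(\epsilon^2).$$
For the curve $\kappa/(1+e^{\kappa t})$ on the whole line,
$$\int-\dot y\log\frac x\xi\,dt=\int_\xi^1\log\frac x\xi\,dx=I(\xi),\qquad\int-\dot y\cos\omega t\,dt=\frac{\pi\omega}{\sinh(\pi\omega/\kappa)}.$$
The second formula is the Fourier transform of the logistic density. The parts of these integrals outside $[-R,R]$ are $O(\epsilon^2)$. Therefore
$$H=I(\xi)-\frac{\pi\omega}{\sinh(\pi\omega/\kappa)}\,\epsilon+O\big(\epsilon^2\log(1/\epsilon)\big).\tag{12}$$

**Step 3: extinction.** The event $\mathcal E=\{Y(R)\le\epsilon^2n\}$ satisfies $\tilde{\mathbb P}(\mathcal E)\to1$. The entropy inequality
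$$\tilde{\mathbb P}(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le H_n+\log2$$
then gives $\liminf n^{-1}\log\mathbb P(\mathcal E)\ge-H$.

Let $\epsilon\le1/2$. During $[R,R+1]$, each individual independently sends no arrow and receives a cure mark with probability at least $q=e^{-1}(1-e^{-\xi/2})$. If this happens to everyone infected at time $R$, the infection dies out. Thus
$$\liminf_{n\to\infty}n^{-1}\log q_n\ \ge\ -H+\epsilon^2\log q.$$
By (12), the right side exceeds $-I(\xi)$ for small $\epsilon$. ∎
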